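# AN ALMOST-LINEAR STRONGLY POLYNOMIAL ALGORITHM FOR COMPUTING THE MAXIMUM DECREASE IN FEW CLASSES OF ARC CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghiyasvand showed that the largest amount by which the common capacity of a feasible network with $n$ nodes and $m$ arcs can be decreased is computable in $O(m^2n)$ time. We consider the more general problem in which the arcs form $p\le m$ classes, each class receives its own decrease, and a weighted sum of the decreases is maximized. For arbitrary rational demands, capacities and weights, we compute optimal decreases by a deterministic strongly polynomial algorithm in $m^{1+o(1)}\,2^{O(\sqrt{\log m\log p})}$ time. This is $m^{1+o(1)}$ whenever $p=m^{o(1)}$. The original problem is the case $p=1$. The algorithm combines dynamic data structures of Chen, Kyng, Liu, Meierhans and Probst Gutenberg (2024) with a new structure that routes a whole linear space of demands while arc lengths change.

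**Keywords:** Feasible Flow, Parametric Flow, Strongly Polynomial Algorithm, Oblivious Routing.

**MSC:** 90B10, 90C35, 68Q25.

## 1. INTRODUCTION

Let $D=(N,A)$ be a directed network with $n$ nodes, none of them isolated, and $m$ arcs. Node $i$ has a rational *demand* $d_i$, and arc $(i,j)$ has a rational *capacity* $u_{ij}$. Each arc also has a vector $w_{ij}$ of $p\le m$ *rates*, which are nonnegative integers bounded by a fixed polynomial in $m$. Each of the $p$ coordinates is positive on some arc. For $\tau\in\mathbb R^p_{\ge0}$, the *$\tau$-network* is *feasible* if some flow $x$ satisfies

$$\sum_{j}x_{ji}-\sum_{j}x_{ij}=d_i,\quad \forall\, i\in N, \tag{1}$$

$$0\le x_{ij}\le u_{ij}-w_{ij}\cdot\tau,\quad \forall\,(i,j)\in A. \tag{2}$$

We suppose that the $0$-network is feasible. Given $c\in\mathbb Q^p$, the *$p$-MDUAC-problem* asks for a vector $\tau^*\ge0$ that maximizes $c\cdot\tau$ subject to feasibility of the $\tau$-network. When every $w_{ij}$ is a unit vector, the arcs form $p$ classes, and $\tau_k$ is the decrease in class $k$. When $p=1$, $c=1$, $w_{ij}=1$ and $u_{ij}=U$, we get the problem of the maximum decrease in uniform arc capacities (MDUAC) of Ghiyasvand [7].

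In this paper, we solve the $p$-MDUAC-problem by a deterministic strongly polynomial algorithm in

$$m^{1+o(1)}\,2^{O(\sqrt{\log m\log p})}$$

time (Theorem 15). Time counts arithmetic operations and comparisons, and all numbers have polynomial size. The output is the exact vector $\tau^*$. A flow in the $\tau^*$-network is not part of the output.

Ghiyasvand [7] solved the MDUAC-problem in $O(m^2n)$ time and, for integer data, by $O(\log(nU))$ maximum flow computations. His methods extend those of McCormick and Ervolina [10] for the closely related maximum mean cut problem, for which Radzik [13] obtained the bound $O(n^2m)$. For fixed $p$, the multidimensional search of Norton, Plotkin and Tardos [11] is strongly polynomial, and for all $p$ so is the algorithm of Tardos [16]. These methods are far from linear time. Even for testing one given $\tau$ in a general network, the best published strongly polynomial bound that we know is $O(mn)$ [12]; see [5] for faster algorithms on structured networks.

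In the weakly polynomial setting, Wice [17] computes a maximum flow in near-linear expected time when the data are polynomially bounded integers. For such data and $p=1$, the binary search of [7] with his algorithm is faster than ours. Our bound does not depend on the demands, the capacities or $c$, and it stays almost linear for as many as $m^{o(1)}$ classes.

Several of our ingredients come from earlier work. Contracting arcs of large flow is classical; see [12]. Chen et al. [3] combine it with a barrier function to maintain strongly connected components. Their steps are circulations. Our steps must also change the demands, in fixed proportions and at all nodes at once, and we cannot afford to visit all nodes in each step. The main new tool, Theorem 12, performs such a step in small amortized time. It uses the oblivious routing of Rozhoň et al. [14], the idea of discarding the largest coordinates of a transportation sketch, as in Indyk and Price [9], and periodic rebuilding in the style of Bentley and Saxe [2].

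Four sections follow. Section 2 collects the results that we cite. Section 3 relates $\tau^*$ to arc contractions. The routing structure is developed in Section 4, and the algorithm is presented in Section 5.

Several classes arise whenever capacity is bought under several contracts. For example, a company may hire space on lorries, trains and ships, with one amount and one price for each kind of vehicle. Giving up space of one kind limits what can be given up of another, so the decreases must be chosen together (see Example 1).

## 2. PRELIMINARIES

Throughout, $m$ is larger than a suitable constant, $q=p+1$, and $|z|$ denotes the Euclidean norm of a vector $z$.

### 2.1. *Feasibility and small objectives*

**Theorem 1 (Hoffman [8]).** A network with nonnegative capacities and total demand zero is feasible if and only if, for every node set $S$, the demand of $S$ is at most the capacity of the arcs entering $S$.

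**Theorem 2 (Frank and Tardos [6]).** Given $c\in\mathbb Q^p$ and a positive integer $H$, one can compute $\tilde c\in\mathbb Z^p$ with $\|\tilde c\|_\infty\le2^{4p^3}H^{p(p+2)}$ such that $\tilde c\cdot v$ and $c\cdot v$ have the same sign for every integer vector $v$ with $\|v\|_1<H$. This takes $(p\log H)^{O(1)}$ operations on numbers of polynomial size.

### 2.2. *Barycentric spanners*

A *spanner* of a compact set $Z\subset\mathbb R^q$ is a linearly independent subset of $Z$ such that every point of $Z$ is a combination of its members with coefficients in $[-2,2]$.

**Theorem 3 (Awerbuch and Kleinberg [1]).** A spanner of $Z$ can be found by $q^{O(1)}$ linear optimizations over $Z$ and $q^{O(1)}$ determinant computations on the points returned.

### 2.3. *The data structures of Chen et al.*

Let $G=(V,E)$ be a directed multigraph with at most $m$ nodes and at most $m$ arcs. Let $B$ be its incidence matrix, so that $Bf$ is the vector of net inflows of $f\in\mathbb R^E$. Given *lengths* $\ell_e>0$, define

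$$\|f\|=\sum_e\ell_e|f_e|,\qquad \operatorname{cost}(b)=\min\{\|f\| : Bf=b\}.$$

Here $f$ may have negative entries. The distance $\operatorname{dist}(u,v)$ also ignores directions.

A *forest over $G$* is a forest whose vertices are copies of nodes of $G$. Each of its edges is either a copy of an arc, with the corresponding ends and the same length, or an edge of length zero between two copies of one node. A flow in the forest thus gives a flow in $G$.

**Theorem 4 (Chen, Kyng, Liu, Meierhans and Probst Gutenberg [3]).** Let $G$ undergo polynomially many arc insertions and deletions. Suppose that the lengths are $O(L)$-bit rationals in $[2^{-L},2^L]$, where $\log m\le L\le m^{O(1)}$. For some integer $\Lambda=L\,m^{o(1)}$, the following deterministic structures process $k$ operations in $\Lambda(m+k)$ time.

**a.** *The cover structure* explicitly maintains a forest over $G$ with at most $\Lambda$ copies of each arc. For each integer *scale* $j$ with $|j|=O(L)$, it maintains node sets, called *clusters*, such that every ball of radius $2^j$ lies in a cluster of scale $j$. The nodes of such a cluster have designated copies in one tree, at pairwise forest distance at most $\Lambda2^j$. Over all scales, a node lies in at most $\Lambda$ clusters, and these can be listed in $\Lambda$ time.

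**b.** *The cycle structure* has parameters $\kappa,\varepsilon\in[m^{-O(1)},1]$ and stores a flow implicitly. A call either certifies that $|\ell\cdot f|\le\kappa\|f\|$ for every circulation $f$, or adds a circulation $f$ with $\|f\|\le\varepsilon$ and $\ell\cdot f\ge\kappa\varepsilon/\Lambda$. An arc $e$ is reported no later than when the flow added to it since its insertion exceeds $\varepsilon/\ell_e$ in absolute value. This flow is returned when $e$ is deleted. The number of reports is at most $\Lambda$ times the number of circulations added.

Part (a) is the dynamic sparse neighborhood cover of [3, Sections 4.1 and 6]. Part (b) is the solver of [3, Theorem 3.8] with gradient $-\ell$. Reading the flow on one arc is a dynamic tree query, as spelled out in [4, Lemma 4.2].

Our statement includes two routine reductions. Degrees are bounded by replacing each node with a tree of negligibly short edges. Polynomially bounded data are obtained by running one instance for each scale $j$, on the arcs with $\ell_e\le2^j$. In this instance, lengths are rounded up to multiples of $2^j/m$, and gradients are rounded to multiples of $2^j/m^{O(1)}$. The rounding adds at most $2^j$ to the length of a simple path or cycle. So it changes, by a constant factor only, the radius of a ball of radius $2^j$ and the length of a cycle whose longest arc lies in $(2^{j-1},2^j]$. These $O(L)$ instances account for the factor $L$ in $\Lambda$.

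## 3. THE MAXIMUM DECREASE AND ARC CONTRACTIONS

### 3.1. *An uncapacitated form*

**Lemma 5.** In $(p\log m)^{O(1)}$ time, $c$ can be replaced by a nonzero integer vector $\bar c$ with $\log\|\bar c\|_1=O(p^3\log m)$ for which the optimal $\tau$ is unique. This $\tau$ is also optimal for $c$.

**Proof.** By Theorem 1, the feasible vectors $\tau$ form a polytope whose defining inequalities have integer normals with entries $m^{O(1)}$. By Cramer's rule, each edge of the polytope is parallel to an integer vector $v$ with $\|v\|_1<H$, for some $H=m^{O(p)}$. Take $\tilde c$ from Theorem 2, and let

$$\bar c=H^p\tilde c+(1,H,\dots,H^{p-1}).$$

For each such $v\neq0$, we have $\bar c\cdot v\ne0$, and $\bar c\cdot v<0$ implies $c\cdot v\le0$. Apply this to the edges leaving a $\bar c$-optimal vertex. □

From now on, $c$ denotes $\bar c$, and we put $\nu=c\cdot\tau^*$.

We remove the capacities in the usual way. Replace each arc $(i,j)$ by a new node with supply $u_{ij}-w_{ij}\cdot\tau$ and two uncapacitated arcs from it to $j$ and to $i$. Add $u_{ij}-w_{ij}\cdot\tau$ to the demand of $i$. The two arcs carry the flow and the unused capacity of $(i,j)$. To express $\tau_k\ge0$, add an arc from a new node of demand $-\tau_k$ to a new node of demand $\tau_k$. Finally, add a node of demand zero with an arc to every other node. These last arcs carry no flow, but they make the graph connected.

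The resulting graph $G$ has $O(m)$ nodes and arcs, and from now on $m$ bounds both numbers. The problem becomes

$$\max\{c\cdot\tau : Bx=h+J\tau,\ x\ge0\}, \tag{3}$$

where $J$ is an integer matrix whose columns have $\ell_1$-norm $m^{O(1)}$. Let $M$ be the matrix $(h,J)$. It has $q$ columns, each of which sums to zero. We write vectors of $\mathbb R^q$ as $z=(\theta,y)$ with $y\in\mathbb R^p$, and put $z^*=(1,\tau^*)$. A vector $z$ is *admissible* if

$$c\cdot y\ge\theta\nu.$$

Nonnegative combinations of admissible vectors are admissible.

### 3.2. *A relationship between $\tau^*$ and contractions*

To *contract* an arc, we identify its ends, add their rows of $M$, and delete the loops. This does not increase the $\ell_1$-norms of the columns of $J$. A pair $(G,M)$ obtained by contractions is *valid* if $\tau^*$ is still the unique optimal $\tau$ in (3). Let

$$L=\lceil(p\log m)^4\rceil,\qquad R=2^{L-2}.$$

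**Lemma 6.** Let $(G,M)$ be valid. Suppose that $x\ge0$ and $B(x-\mathbf 1)=Mz$ for an admissible $z$. If $x_e\ge R/2$, then contracting $e$ gives a valid pair.

**Proof.** We first show that some optimal solution of (3) is positive on $e$. The dual of (3) is

$$\min\{h\cdot\pi : J^{\mathsf T}\pi=-c,\ s=B^{\mathsf T}\pi\ge0\}.$$

Fix $\pi=0$ at one node. Since $G$ is connected, the dual polyhedron is then pointed. Suppose that all primal optimal solutions vanish on $e$. By strict complementarity, the dual optimal face has a vertex or an extreme ray $\pi$ with $s_e>0$. For a vertex,

$$s\cdot(x-\mathbf 1)=\pi\cdot Mz=\theta\nu-c\cdot y\le0.$$

For a ray, $h\cdot\pi=0$ and $J^{\mathsf T}\pi=0$, so $s\cdot(x-\mathbf 1)=0$.

The matrix $B$ is totally unimodular. Expanding the columns of $J$ in unit vectors shows that every subdeterminant of $(B,J)$ has absolute value $m^{O(p)}$. Hence, by Cramer's rule, we can scale $s$ by a positive number so that it is integral, with entries at most $\|c\|_1m^{O(p)}$. Then

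$$x_e\le s\cdot x\le s\cdot\mathbf 1\le2^{O(p^3\log m)}<R/2,$$

which is a contradiction.

So there is an optimal solution $(x^*,\tau^*)$ with $x^*_e>0$. Contracting $e$ has the same effect on the feasible vectors $\tau$ as dropping the constraint $x_e\ge0$. Let $(x',\tau')$ be feasible without this constraint, with $c\cdot\tau'\ge\nu$. A small step from $(x^*,\tau^*)$ towards $(x',\tau')$ is feasible for (3) and has value at least $\nu$. By uniqueness, $\tau'=\tau^*$. □

**Lemma 7.** If $(G,M)$ is valid and $z=(\theta,y)$ satisfies $Mz=0$, then $z=\theta z^*$.

**Proof.** Let $z'=z-\theta z^*$. Its first coordinate is zero, and $M(z^*+tz')=(1-t\theta)Mz^*$. So $z^*+tz'$ gives a feasible point of (3) for all small $t$ of either sign. Since the optimum is unique, $z'=0$. □

The next lemma finds admissible vectors without knowledge of $\nu$.

**Lemma 8.** Suppose that we are given an invertible $q\times q$ matrix $W$, a vector $a$ and a number $Q>0$ with $a\cdot z^*\ge|Wz^*|/(2Q)$. In $q^{O(1)}$ time, we can compute an admissible $z$ with $a\cdot z=1$ and $|Wz|\le6qQ$.

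**Proof.** Write $a\cdot z$, $\theta$ and $c\cdot y$ as inner products of $Wz$ with three vectors. Compute an orthogonal basis $o_1,\dots,o_k$, $k\le3$, of their span, scaled so that $\|o_j\|_\infty=1$. Consider the polytope of all $z$ with

$$Wz=\sum_jt_jo_j,\qquad |t_j|\le2Q,\qquad a\cdot z=1,\qquad\theta\ge0.$$

It has $O(1)$ vertices, and all its points satisfy $|Wz|\le6qQ$.

The vector $Wz^*/(a\cdot z^*)$ has norm at most $2Q$. Its orthogonal projection on the span has the same three inner products, so it gives a point of the polytope with $c\cdot y=\theta\nu$. Hence some vertex is admissible.

If a vertex has $\theta=0$ and $c\cdot y\ge0$, return it. Otherwise, an admissible vertex has $\theta>0$, and we return the vertex that maximizes $c\cdot y/\theta$ among those with $\theta>0$. □

## 4. A DYNAMIC ROUTING OF ALL DEMANDS

In this section, we maintain an implicit matrix $F$ with $BF=M$ such that $Fz$ is a short routing of $Mz$ for every $z$. Changing one length can change $\operatorname{cost}(Mz)$ greatly, so a routing may become poor as soon as it is computed. We therefore route only a part of the demands, chosen to remain short after *any* small set of changes. The remaining demands lie on few nodes and are treated recursively. Let

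$$r=\left\lceil\sqrt{\log m/\log\Lambda}\,\right\rceil,\qquad\rho=\lceil m^{1/r}\rceil,\qquad\Gamma=100\Lambda^5,\qquad Q=4q^3(1+2\Gamma)^r.$$

We may assume that $\Lambda$ is at least $2q$, $L$ and the number of scales. Note that $\Lambda^r\le m^{O(1)}$. For a matrix $A$ and a set $X$ of its rows, $A_{-X}$ denotes $A$ without those rows.

**Lemma 9.** Let $A$ be a matrix with $k\le m^{O(1)}$ rows and $q$ columns.

**a.** In $kq^{O(1)}$ time, we can compute a matrix $\widehat A$, whose rows are a basis of the row space of $A$, such that $\|Az\|_1\le\|\widehat Az\|_1\le2q\|Az\|_1$ for all $z$.

**b.** Given an integer $s\ge1$, in $(k+s\rho)\Lambda^{O(r)}$ time we can compute a set $X$ of at most $s\Lambda^{O(r)}$ rows such that $\|A_{-X}z\|_1\le\|A_{-S}z\|_1$ for all $z$ and all sets $S$ of at most $s$ rows.

**Proof.**

a. Let $Z$ be the set of combinations of the rows with coefficients in $[-1,1]$. Then $\|Az\|_1=\max_{v\in Z}v\cdot z$, and a maximizer is found by choosing signs. Take a spanner $\{v_j\}$ of $Z$. We have

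$$\max_j|v_j\cdot z|\le\|Az\|_1\le2\sum_j|v_j\cdot z|,$$

so the rows $2v_j$ are as required.

b. Put the rows at the leaves of a $\rho$-ary tree of depth $g=O(r)$. At each inner vertex, store a spanner of the union of the sets stored at its children. Let $C=(2q)^g$. For every row $v$ and every $z$, some row $v'$ stored at the root has $|v'\cdot z|\ge|v\cdot z|/C$.

Move the rows stored at the root into $X$, and recompute the spanners above their leaves. Do this $(C+1)s$ times. If only zero rows remain at some point, stop, since the claim is then trivial.

Fix $z$ and $S$, and let $\mu=\|A_{-X}z\|_\infty$. At least $Cs$ of the removed sets are disjoint from $S$, and each of them contains a row $v'$ with $|v'\cdot z|\ge\mu/C$. Therefore

$$\|A_{-S}z\|_1\ge\|A_{-(X\cup S)}z\|_1+s\mu\ge\|A_{-X}z\|_1.\quad\square$$

The following lemma adapts the oblivious routing of [14] to a set of terminals. Let $\chi_v$ be the unit vector of node $v$.

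**Lemma 10.** Let $G$ be connected, and let $T\subseteq V$ be nonempty. Using the cover structure, in $|T|\Lambda^{O(1)}$ time we can compute oriented forest paths $P_k$, given by their ends, and a matrix $\Psi$ with one row for each path and one column for each node of $T$, such that:

**a.** If $b\in\mathbb R^T$ sums to zero, then sending $(\Psi b)_k$ along each $P_k$ gives net inflow $b$ in $G$.

**b.** Each column of $\Psi$ has at most $\Gamma$ nonzero entries.

**c.** $\sum_k\ell(P_k)\,|(\Psi(\chi_u-\chi_v))_k|\le\Gamma\operatorname{dist}(u,v)$ for all $u,v\in T$.

**Proof.** Any two nodes $u\ne v$ share a cluster of a scale $j$ with $2^j\le2\operatorname{dist}(u,v)$. So we can find a forest path between copies of them of length at most $2\Lambda\operatorname{dist}(u,v)$.

Intersect all clusters with $T$. Join two terminals by a link of length $\Lambda2^j$ whenever they share a cluster of scale $j$, and let $\delta$ be the resulting shortest path metric on $T$. Then $\operatorname{dist}\le\delta\le2\Lambda\operatorname{dist}$. For a cluster $C$ of scale $j$, put

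$$\omega_C(v)=\min\{2^j,\delta(v,T\setminus C)\}.$$

This function vanishes outside $C$ and is 1-Lipschitz with respect to $\delta$. It is computed by Dijkstra's algorithm on the incidence graph between the terminals of $C$ and the clusters containing them. The sources are the clusters that also contain a terminal outside $C$, and these are recognized by counting. For all $C$ together, this takes $|T|\Lambda^{O(1)}$ time.

By the covering property, the numbers $\omega_C(v)$ of scale $j$ sum to at least $2^j$. Divide them by their sum to get a probability vector $\eta^j(v)$. Since each node lies in at most $\Lambda$ clusters,

$$\|\eta^j(u)-\eta^j(v)\|_1\le4\Lambda\,\delta(u,v)/2^j\le8\Lambda^2\operatorname{dist}(u,v)/2^j. \tag{4}$$

At the lowest scale, all clusters are singletons. At the highest scale, $2^j$ exceeds the diameter, and we use the single cluster $T$.

Choose a center in each cluster. For intersecting clusters $C$ of scale $j$ and $C'$ of scale $j+1$, take a forest path from the center of $C'$ to that of $C$, omitting it if the centers coincide. The centers are at distance at most $3\Lambda2^j$, so the path can be chosen of length at most $6\Lambda^22^j$. Its entry in column $v$ of $\Psi$ is $\eta^j_C(v)\,\eta^{j+1}_{C'}(v)$.

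Column $v$ now describes a unit flow from the center of $T$ to $v$, which proves (a). It involves only clusters containing $v$, which proves (b). By (4), each scale contributes at most $6\Lambda^22^j\cdot16\Lambda^2\operatorname{dist}(u,v)/2^j$ to the sum in (c). There are at most $\Lambda$ scales, so (c) follows. □

**Lemma 11.** Let $M'$ have $q$ columns, each summing to zero, and let $T$ be the set of nodes at which its row is nonzero. With the paths and matrix of Lemma 10, let $A$ have the rows $\ell(P_k)(\Psi M')_k$. Given an integer $\beta\ge1$, obtain $X$ from Lemma 9(b) with $s=2\beta\Gamma$. If $Bf$ and $M'z$ agree outside a set $K$ of at most $2\beta$ nodes, then

$$\|A_{-X}z\|_1\le2\Gamma\|f\|.$$

**Proof.** Decompose $f$, without cancellation, into cycles and paths with ends in $T\cup K$. Discard the cycles and the paths with both ends in $K$. For $v\in K$, let $v'$ be a nearest terminal, and let $K'=\{v':v\in K\}$. If a path joins $u\in T\setminus K$ and $v\in K$, replace its end $v$ by $v'$. Note that $\operatorname{dist}(u,v')\le2\operatorname{dist}(u,v)$. In this way, we get

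$$M'z=\sum_i\alpha_i(\chi_{u_i}-\chi_{v_i})+b,\qquad\sum_i|\alpha_i|\operatorname{dist}(u_i,v_i)\le2\|f\|,$$

where $u_i,v_i\in T$ and $b$ is supported on $K'$. By Lemma 10(b), the support $S$ of $\Psi b$ has size at most $s$. By Lemma 10(c), $\|A_{-S}z\|_1\le2\Gamma\|f\|$. Now apply Lemma 9(b). □

The next theorem describes *the routing structure*.

**Theorem 12.** Let $G$ be as in Theorem 4, let the $q$ columns of $M$ each sum to zero, and let $\varepsilon>0$. A deterministic structure stores a flow implicitly and supports the following operations.

- Insert an arc, or delete an arc and return the flow added to it since its insertion.
- Remove an isolated node, adding its row of $M$ to the row of another node.
- QUERY, allowed when $G$ is connected. It returns a vector $a$ and a $q\times q$ matrix $W$ such that, for an implicit matrix $F$ with $BF=M$ and for all $z$,
$$a\cdot z=\ell\cdot Fz,\qquad\|Fz\|\le|Wz|\le Q\operatorname{cost}(Mz). \tag{5}$$
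- PUSH$(z)$, allowed directly after a QUERY if $|Wz|\le\varepsilon$. It adds $Fz$ to the flow.

The structure reports arcs so that, after each operation, the flow added to any unreported arc $e$ since its insertion is at most $3\varepsilon/\ell_e$ in absolute value. The number of reports is at most the number of pushes. The time for $k$ operations is $(m+k)\rho^{O(1)}\Lambda^{O(r)}$.

**Proof.** We run the cover structure and replay the changes of its forest, one at a time, in dynamic trees [15]. The copies of an arc are deleted before the arc itself. A clock *ticks* at every push, arc insertion, arc deletion, node removal and deletion of a forest edge. Thus there are $O(\Lambda(m+k))$ ticks. A tick *touches* at most two nodes: the ends of the arc or edge, or the two nodes whose rows are added.

*Levels.* Let $\beta_i=\rho^{r-i}$ for $0\le i\le r$. Level $i\ge1$ assigns a row vector $Y_{i,g}\in\mathbb Q^q$ to each forest edge $g$. Let $Y_i$ be the resulting matrix of flows on the arcs of $G$. We store the nonzero rows of

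$$M_0=M,\qquad M_i=M_{i-1}-BY_i.$$

Level $i$ is discarded whenever the clock reaches a multiple of $\beta_i$, so all later levels are discarded with it. A QUERY first builds the missing levels in increasing order.

To build level $i<r$, apply Lemma 11 to $M_{i-1}$ with $\beta=\beta_i$. Put $A_i=A_{-X}$, and compute $\widehat A_i$. Send the row vector $(\Psi M_{i-1})_k$ along $P_k$ for each $k\notin X$, and let $Y_{i,g}$ be the total on edge $g$. (If $M_{i-1}=0$, nothing is sent.) Then

$$\sum_g\ell_g|Y_{i,g}\cdot z|\le\|A_iz\|_1\quad\text{for all }z. \tag{6}$$

For $\ell_g>0$, write $Y_{i,g}=\alpha_g\widehat A_i$. Call $g$ *thick* if $\ell_g\|\alpha_g\|_\infty>1/(r\Lambda\beta_i)$. Applying (6) to a vector $z$ for which $\widehat A_iz$ is the $j$-th unit vector gives $\sum_g\ell_g|\alpha_{gj}|\le1$. So there are at most $qr\Lambda\beta_i$ thick edges. We reset $Y_{i,g}$ to zero on them. Now every edge satisfies

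$$\ell_g|Y_{i,g}\cdot z|\le\frac{\|\widehat A_iz\|_1}{r\Lambda\beta_i}\quad\text{for all }z. \tag{7}$$

Level $r$ is built in the same way, but with $X=\emptyset$ and no resetting. It is discarded at every tick. Hence, at each QUERY, $M_r=0$, and $F=\sum_iY_i$ satisfies $BF=M$.

When a forest edge is deleted, its vectors $Y_{i,g}$ are dropped. This preserves (6) and (7). Every tick changes the matrices $M_i$ only at the nodes that it touches.

*Queries.* Stack the matrices $\widehat A_i$, apply Lemma 9(a), multiply the result by $q$, and pad it with zero rows. This gives a square matrix $W$ with

$$\sum_i\|A_iz\|_1\le\sum_i\|\widehat A_iz\|_1\le|Wz|\le4q^3\sum_i\|A_iz\|_1. \tag{8}$$

By (6), $\|Fz\|\le|Wz|$.

For the upper bound, let $f$ be a shortest routing of the current $M_{i-1}z$ in the current graph. Let $K$ be the set of nodes touched since level $i$ was built, so that $|K|\le2\beta_i$. Remove from $f$ the arcs inserted since then. What remains is a flow in the graph of that time, with the same lengths. Outside $K$, its net inflow agrees with the vector $M_{i-1}z$ of that time. By Lemma 11,

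$$\|A_iz\|_1\le2\Gamma\operatorname{cost}(M_{i-1}z),$$

where the right side refers to the current data. For $i=r$, there has been no tick since the level was built, and the inequality follows from Lemma 10(c) by path decomposition.

By (6), we also have $\operatorname{cost}(M_{i-1}z)\le\operatorname{cost}(Mz)+\sum_{j<i}\|A_jz\|_1$. Induction on $i$ gives

$$\operatorname{cost}(Mz)+\sum_{j\le i}\|A_jz\|_1\le(1+2\Gamma)^i\operatorname{cost}(Mz).$$

With (8), this proves the inequalities in (5).

*Representation.* A union of $t$ forest paths splits into $O(t)$ edge-disjoint *segments*, delimited by the ends of the paths and their lowest common ancestors. On each segment, $Y_{i,g}$ is constant along the direction of the segment. The segments and their vectors are found in $tq\log^{O(1)}m$ time, by sorting the ends in depth-first order and taking subtree sums. Thick edges are listed by path maximum queries.

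For each level, we label the edges of a segment with its name by a path assignment. Resetting or deleting an edge splits one segment, and inserting an edge affects none. The vector $a$ is the sum, over all segments, of the vector of the segment times its length, with arcs traversed backwards counted negatively. It is updated at each split.

*Pushes.* Each level stores the sum $\zeta_i$ of the vectors pushed since it was built. PUSH adds $z$ to every $\zeta_i$, and then the clock ticks. The flow $Y_{i,g}\cdot\zeta_i$ is *deferred*. It is written to the forest, by path additions, when the level is discarded or the edge $g$ is deleted. Level $r$ is thus written at once. For $i<r$, the vector $\zeta_i$ is a sum of at most $\beta_i$ pushes. By (7) and (8), the deferred flow on an arc $e$, over all levels and copies, is therefore at most $\varepsilon/\ell_e$ in absolute value.

Writing an amount $t$ on an edge $g$ increases its *wear* by $\ell_g|t|$. When the wear of an edge reaches $\varepsilon/\Lambda$, or the edge is deleted, its flow and wear are transferred to its arc. To detect this, we store the remaining allowance of each edge in units of flow, and use path subtractions and path minima. An arc is reported when the wear transferred to it since its insertion first reaches $\varepsilon$.

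An unreported arc has wear less than $\varepsilon$ itself and at most $\varepsilon$ on its copies. Together with the deferred flow, this gives the bound $3\varepsilon/\ell_e$. By (6) and (8), each push causes total wear at most $\varepsilon$. Hence there is at most one report, and there are at most $\Lambda$ transfers caused by wear, per push in the amortized sense.

*Time.* When level $i<r$ is built, $M_i$ is nonzero only at the ends of the paths in $X$ and of the thick edges. Each tick adds at most two nonzero rows. So $M_i$ always has at most $\beta_i\Lambda^{O(r)}$ nonzero rows. This also holds for $i=0$, since $\beta_0\ge m$.

By Lemmas 9 and 10, building or discarding level $i$ therefore takes $\beta_{i-1}\Lambda^{O(r)}=\rho\beta_i\Lambda^{O(r)}$ time. Apart from the first construction, this happens at most once per $\beta_i$ ticks. Summing over the levels proves the time bound. □

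## 5. A STRONGLY POLYNOMIAL TIME ALGORITHM

The algorithm maintains a positive vector $x$ on the arcs. Initially $x=\mathbf 1$, and $x$ changes only by the flows that the cycle and routing structures add. Define

$$\varphi(t)=\ln t-\frac1t,\qquad\kappa=\frac1{4Q},\qquad\sigma=\frac1{6qQ\Lambda},\qquad\varepsilon=\frac\sigma{100}.$$

Each arc has a stored value $\bar x_e$, and its length is

$$\ell_e=\varphi'(\bar x_e)=1/\bar x_e+1/\bar x_e^2.$$

To *refresh* an arc, we delete it from both structures, which reveals $x_e$ exactly. We then let $\bar x_e$ be $x_e$ rounded up to a multiple of $1/R$, found by binary search, and insert the arc with its new length.

To contract an arc, we take the end that represents fewer arc ends of the initial graph. We delete its arcs and merge it into the other end. We then reinsert, refreshed, the arcs that have not become loops. All contractions together cause $O(m\log m)$ insertions and deletions.

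Algorithm 1 shows the method. A *step* is the addition of a circulation or a push.

```
Begin
  Construct (G, M) as in Section 3.1, and let x_e = x̄_e = 1 for all e;
  Initialize the cycle structure and the routing structure;
  Repeat
  Begin
    While some arc is reported or has x̄_e ≥ R do
      If x̄_e ≥ R then contract e; Else refresh e;
    Call the cycle structure;
    If it added no circulation then
    Begin
      Let (a, W) := QUERY;
      If Wz = 0 for some z = (θ, y) ≠ 0 then return y/θ;
      Compute z by Lemma 8;
      PUSH(σεz);
    End;
  End;
End.
```

Algorithm 1. Computing $\tau^*$.

Let $\Phi=\sum_e\varphi(x_e)$, where an arc removed by a contraction keeps its last value.

**Lemma 13.** During Algorithm 1, the following hold.

**a.** $(G,M)$ is valid, and $B(x-\mathbf 1)=Mz$ for some admissible $z$.

**b.** $1/(m(L+1))\le x_e\le2R$ for each arc $e$.

**c.** Whenever Lemma 8 is used, its hypothesis is satisfied.

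**d.** Each step increases $\Phi$ by at least $\sigma\varepsilon/2$.

**Proof.** We use induction on the operations. Initially, (a) holds with $z=0$, and (b) is clear. While (b) holds, the lengths lie in $[2^{-L},2^L]$, so Theorems 4 and 12 apply.

An arc with $\bar x_e\ge R$ is contracted before any further step, so $x_e\ge R/2$ at that time. By Lemma 6, the pair stays valid. The equation in (a) is preserved, since a contraction adds two of its rows.

For (c), take $x^*\ge0$ with $Bx^*=Mz^*$. Then $\ell\cdot x^*=\|x^*\|$. By (5),

$$\|Fz^*\|\le|Wz^*|\le Q\|x^*\|.$$

The cycle structure has just given its certificate, and $Fz^*-x^*$ is a circulation. Hence

$$a\cdot z^*=\ell\cdot Fz^*\ge\|x^*\|-\kappa(1+Q)\|x^*\|\ge\frac{\|x^*\|}2\ge\frac{|Wz^*|}{2Q}.$$

Moreover, $W$ is invertible, since the algorithm has not returned. This proves (c). The pushed vector is admissible, and $|W(\sigma\varepsilon z)|\le6qQ\sigma\varepsilon\le\varepsilon$. So the push is allowed, and both kinds of step preserve (a).

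For (d), observe that in both cases the added flow $f$ satisfies

$$\|f\|\le\varepsilon,\qquad\ell\cdot f\ge\sigma\varepsilon.$$

At a refresh, (b) gives $\ell_e|x_e-\bar x_e|\le m^{O(1)}/R\le\varepsilon$. Before a step, no reported arc is waiting. So, since the last refresh of $e$, the two structures have changed $x_e$ by at most $4\varepsilon/\ell_e$. Consequently, every number $t$ between $x_e$ and $x_e+f_e$ satisfies

$$|t-\bar x_e|\le6\varepsilon/\ell_e\le6\varepsilon\bar x_e. \tag{9}$$

It follows that $t>0$ and $|\varphi'(t)-\ell_e|\le14\varepsilon\ell_e$. Thus $\Phi$ increases by at least

$$\ell\cdot f-14\varepsilon\|f\|\ge\sigma\varepsilon-14\varepsilon^2\ge\sigma\varepsilon/2.$$

It remains to check (b) after the step. Since $\bar x_e<R$, (9) gives $x_e\le2R$. So every term of $\Phi$ is at most $L$. Since $\Phi$ started at $-m$ and has not decreased, every term is at least $-m(L+1)$. For $x_e\le1$, this implies $1/x_e\le m(L+1)$. □

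**Lemma 14.** Algorithm 1 terminates after at most $m\Lambda^{O(r)}$ steps, and it returns $\tau^*$.

**Proof.** We have $-m\le\Phi\le mL$. By Lemma 13(d), the number of steps is at most $2m(L+1)/(\sigma\varepsilon)=m\Lambda^{O(r)}$. The total number of reports is at most $\Lambda+1$ times the number of steps, and there are fewer than $m$ contractions. So every inner loop ends. Each pass of the outer loop performs a step or returns.

At termination, $Wz=0$ for some $z\ne0$. By (5), $Fz=0$, and so $Mz=BFz=0$. By Lemma 7, $z=\theta(1,\tau^*)$. Hence $\theta\ne0$ and $y/\theta=\tau^*$. □

The next theorem is our main result.

**Theorem 15.** The $p$-MDUAC-problem with $p\le m$, polynomially bounded nonnegative integer rates, and arbitrary rational demands, capacities and objective is solved by a deterministic strongly polynomial algorithm in

$$m^{1+o(1)}\,2^{O(\sqrt{\log m\log p})}$$

time. In particular, the time is $m^{1+o(1)}$ whenever $p=m^{o(1)}$.

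**Proof.** Correctness follows from Lemmas 5 and 14. The steps, refreshes and contractions cause $m\Lambda^{O(r)}$ operations on the two structures. By Theorems 4 and 12, the total time, including that of Lemma 5, is

$$m\,\rho^{O(1)}\Lambda^{O(r)}=m\,2^{O(\sqrt{\log m\log\Lambda})}.$$

Since $\log\Lambda=O(\log p)+o(\log m)$, this is the stated bound.

It remains to bound the sizes of the numbers. The stored values and the lengths have $O(L)$ bits, and the structures of Theorem 4 never see $M$. Each matrix $\Psi$ depends only on the clusters, and its entries have a common denominator of polynomial size. The data of level $i$ are linear combinations of rows of $M_{i-1}$, with coefficients formed from $\Psi$ and the lengths. There are only $r$ levels, so these data have polynomial size.

A pushed vector is obtained from these data by a constant number of Gaussian eliminations. Earlier pushes affect it only through the rounded lengths and through combinatorial choices, so the size bound is the same for all steps. Finally, each flow value is a sum of polynomially many numbers of polynomial size. Therefore the algorithm is strongly polynomial. □

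**Example 1.** Let $N=\{1,2,3\}$, $d=(-10,3,7)$ and $c=(1,1)$, and let all capacities be 8. There are three arcs from node 1 to node 2, two of class 1 and one of class 2. There are three arcs from node 2 to node 3, one of class 1 and two of class 2. The $\tau$-network is feasible exactly when

$$2\tau_1+\tau_2\le14,\qquad\tau_1+2\tau_2\le17,\qquad0\le\tau_1,\tau_2\le8.$$

The best common decrease is $14/3$, with value $28/3$. Maximizing one class and then the other gives $(7,0)$ or $(1,8)$, with values 7 and 9. The unique optimum is $\tau^*=(11/3,20/3)$, with value $31/3$.

At the optimum, all six arcs are saturated. So the only arcs of $G$ with positive optimal flow are the six that carry the original flows and the two that express $\tau\ge0$. By the proof of Lemma 6, only these can be contracted. They form a forest, so $Mz^*=0$ only after all eight have been contracted. The nonzero rows of $M$ are then

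$$(14,-2,-1),\qquad(3,1,-1),\qquad(-17,1,2).$$

Their kernel is spanned by $(3,11,20)$, and the algorithm returns $(11/3,20/3)$.
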